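\documentclass[11pt,reqno]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\fs}{f_\star}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eqdef}{\triangleq}

\title{The periodogram over epochs: short proofs of the\\
covariance bound and of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reisen, Moulines, Soulier and Franco bounded the covariance of the discrete
Fourier transforms of a long-memory process over different epochs, and deduced
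the asymptotic normality of the log-average periodogram estimator of the memory
parameter. We give short, self-contained proofs of both results. The covariance
bound follows from one integration by parts, under fewer assumptions and with a
better rate in the gap between epochs. The limit theorem is reduced, by Bessel's
inequality, to the case of independent variables.
\end{abstract}

\section{Introduction}

Consider a real covariance stationary process $\{X_t\}$ such that
$\Cov(X_s,X_t)=\int_{-\pi}^{\pi}\rme^{\rmi(t-s)\omega}f(\omega)\,\rmd\omega$, with
\begin{equation}\label{eq:model}
f(\omega)=|\omega|^{-2d}\fs(\omega),\qquad |d|<1/2 .
\end{equation}
The function $\fs$ is even and nonnegative, and it is continuous and positive at
zero. \citet{gph} estimate the memory parameter $d$ by regressing the
log-periodogram on the log-frequency. For Gaussian processes, the theory of this
estimator is due to \citet{rob-a} and \citet{hdb}.

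\citet{rmsf}, hereafter RMSF, cut the sample into consecutive blocks, called
epochs, and run the regression on the average of the periodograms of the blocks.
Their Theorem~2 bounds the covariance of discrete Fourier transforms (DFTs) from
different epochs, and their Theorem~4 is a central limit theorem for the
estimator. The abstract of the journal version \citep{rmsf-j} names the
covariance bound as the main theoretical result. We prove both theorems. All
statement numbers and comparisons refer to the 2007 preprint.

Within one epoch, the covariance bound goes back to \citet[Theorem~2]{rob-a} and
\citet{ms99}; later versions appear in \citet[proof of Lemma~2]{sou09} and
\citet[Proposition~2.2]{gk}. For distinct epochs, RMSF shift an oscillatory
integral by half a period. This produces three integrals, each of which is split
over six frequency ranges, with subcases according to the distance between the
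two frequencies. We keep Robinson's device of subtracting a constant from $f$,
and the estimates of the Dirichlet kernel and its derivative that RMSF use. The
simplification comes from the fact that the kernel in the covariance integral
\emph{vanishes at the origin}, which cancels the singularity of $f$. The
integrand is then absolutely continuous, so an integration by parts can replace
the shift. One majorant controls both the integrand and its derivative, for all
pairs of frequencies.

For the limit theorem, RMSF combine their covariance bound and the limiting
covariances at fixed frequencies with the moment bounds and the central limit
theorem of \citet{sou01} for functions of dependent Gaussian vectors; see also
\citet{ms03}. We compare the DFTs directly with those of a white noise. This
idea is due to \citet{bartlett}. It was applied to linear functionals of the
periodogram under long memory by \citet{rob-b} and \citet{gk}, to the pooled and
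tapered log-periodogram by \citet{velasco}, and to nonlinear functionals under
short memory by \citet{fms}. What we add is the use of Bessel's inequality to
control all correlations between distinct frequencies at once. Only a bound at a
single frequency is then needed, and the only limit theorem used is Lindeberg's.

Section~\ref{sec:cov} states the covariance bound and Section~\ref{sec:est} the
results on the estimator. The proofs are in Sections~\ref{sec:proof-cov}
and~\ref{sec:proof-est}.

\paragraph{Notations:} We write $a\wedge b$ for the minimum, $|\cdot|$ for the
Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Integrals without limits
are over $[-\pi,\pi]$. The positive constants $c$ and $C$ may change from line
to line. They never depend on the sample size, the bandwidth, or the frequency
and epoch indices.

\section{Covariance of the Fourier transforms over epochs}\label{sec:cov}

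Let $n$ be the length of an epoch and $\omega_k\eqdef2\pi k/n$. The DFT of epoch
$\ell$ and the periodogram averaged over $g$ epochs are
\[
d_{\ell,n}(\omega_k)\eqdef(2\pi n)^{-1/2}\sum_{t=1}^nX_{t+\ell n}\rme^{\rmi t\omega_k},
\qquad
\bar I_{g,n}(\omega_k)\eqdef\frac1g\sum_{\ell=0}^{g-1}|d_{\ell,n}(\omega_k)|^2 .
\]
For $1\le k<n/2$ they do not depend on the mean of the process, which we take to
be zero.

\begin{defi}
For $\mu\ge1$, the class $\mathcal L(\mu)$ consists of the even functions
$\phi:[-\pi,\pi]\to[0,\infty)$ such that, for all nonzero $\omega,\omega'$,
\[
\phi(\omega)\le\mu\phi(0),\qquad
|\phi(\omega)-\phi(\omega')|\le\mu\phi(0)\frac{|\omega-\omega'|}{|\omega|\wedge|\omega'|}.
\]
\end{defi}

The class $\mathcal L_\star(\mu,\nu)$ of RMSF is the subset of $\mathcal L(\mu)$
defined by an additional H\"older condition of order $\nu$. We do not need that
condition.

\begin{thm}\label{thm:cov}
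Let $\delta\in[0,1/2)$ and $\mu\ge1$. There is a constant $C=C(\delta,\mu)$ such
that, if $|d|\le\delta$ and $\fs\in\mathcal L(\mu)$, then for all
$1\le j\le k<n/2$ and $\ell\ge0$,
\begin{multline}\label{eq:cov}
\Bigl|\PE\bigl[d_{0,n}(\omega_j)\bar d_{\ell,n}(\omega_k)\bigr]
-f(\omega_k)\mathbf 1_{\{j=k,\,\ell=0\}}\Bigr|
+\Bigl|\PE\bigl[d_{0,n}(\omega_j)d_{\ell,n}(\omega_k)\bigr]\Bigr|\\
\le C\,\fs(0)\,\omega_j^{-d}\omega_k^{-d}\;
\frac{\log(1+k)\,j^{-|d|}k^{|d|-1}}{1+\ell}.
\end{multline}
\end{thm}

The proof is given in Section~\ref{sec:proof-cov}. The case $j=k$, $\ell=0$ is
the bound on the bias of the periodogram in Theorem~2 of RMSF. The case $j<k$ is
their covariance bound, which is stated for $k\le n/4$ and has the larger factor
$\ell^{-\{(1-2d)\wedge1\}}+(\ell n)^{-\nu}$ in place of $(1+\ell)^{-1}$.

\begin{rem}[Normalization]
The proof of RMSF normalizes by $\fs(0)\omega_j^{-d}\omega_k^{-d}$, as we do,
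while their statement normalizes by $\{f(\omega_j)f(\omega_k)\}^{1/2}$. That form
follows from \eqref{eq:cov}, with constant $C/c$, whenever $\fs\ge c\fs(0)$ at
the two frequencies. Some lower bound must be read into their statement. Indeed,
take $d=0$, $n=4k$ and $\fs(\omega)=\varepsilon+\cos^2\omega$, which lies in
$\mathcal L_\star(\pi,1)$ for every $\varepsilon>0$. Then
$f(\omega_k)=\varepsilon$, whereas
\[
\PE|d_{0,n}(\omega_k)|^2-f(\omega_k)=\frac1n,\qquad
\PE\bigl[d_{0,n}(\omega_j)\{\bar d_{1,n}(\omega_k)+d_{1,n}(\omega_k)\}\bigr]=-\frac1{2n}.
\]
After normalization by $f$, both quantities are unbounded as $\varepsilon\to0$.
\end{rem}

\begin{rem}[Sharpness]
For fixed $n,j,k$, the order $1/\ell$ cannot be improved uniformly over the
class. For $\ell\ge1$, take $d=0$, $L=(\ell+1)n-1$ and
$\fs(\omega)=1+L^{-1}\cos(L\omega)\in\mathcal L(\pi)$. Only the pair
$(X_1,X_{(\ell+1)n})$ contributes to the covariances in \eqref{eq:cov}, and each
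has modulus $1/(2nL)$.
\end{rem}

\section{Estimation of the memory parameter}\label{sec:est}

Fix the number of epochs $g\ge1$ and let $m=m_n$ be the bandwidth. The least
squares slope of $\log\bar I_{g,n}(\omega_k)$ on $-2\log\omega_k$, $1\le k\le m$, is
\[
\hat d_{m,g}\eqdef\sum_{k=1}^ma_k\log\bar I_{g,n}(\omega_k),\qquad
a_k\eqdef-\frac{b_k}{2\sum_{j=1}^mb_j^2},\qquad
b_k\eqdef\log k-\frac1m\sum_{j=1}^m\log j .
\]
Let $\psi$ be the digamma function. The logarithm of a $\chi^2_{2g}$ variable has
variance $\psi'(g)$.

\begin{thm}\label{thm:clt}
Let $\{X_t\}$ be Gaussian and satisfy \eqref{eq:model} with
$\fs\in\mathcal L(\mu)$. Suppose that $\fs(\omega)-\fs(0)=O(|\omega|^\beta)$ at
zero for some $\beta>0$. If $m\to\infty$ and $m^{2\beta+1}n^{-2\beta}\to0$, then
$\sqrt m\,(\hat d_{m,g}-d)$ converges in law to $\mathcal N(0,\psi'(g)/4)$.
\end{thm}

This contains Theorem~4 of RMSF. The same argument yields the expansions in
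their Theorem~5.

\begin{thm}\label{thm:mse}
Let $\{X_t\}$ be Gaussian and satisfy \eqref{eq:model} with
$\fs\in\mathcal L(\mu)$. If $m\to\infty$ and $m/n\to0$, then
$\Var(\hat d_{m,g})=\psi'(g)/(4m)+o(1/m)$. If, moreover, $\fs$ is twice
differentiable at zero, then
\[
\PE[\hat d_{m,g}]-d=-\frac{2\pi^2\fs''(0)}{9\fs(0)}\frac{m^2}{n^2}
+o\Bigl(\frac{m^2}{n^2}\Bigr)+O\Bigl(\frac{\log^3m}{m}\Bigr).
\]
\end{thm}

Both theorems are proved in Section~\ref{sec:proof-est}.

\section{Proof of Theorem \ref{thm:cov}}\label{sec:proof-cov}

By scaling, assume that $\fs(0)=1$. In this section, constants depend only on
$\delta$ and $\mu$. Let $D_n(\omega)\eqdef\sum_{t=1}^n\rme^{\rmi t\omega}$ and, for
a sign $\sigma=\pm1$, put
\[
K(\omega)\eqdef\frac{D_n(\omega_j-\omega)D_n(\omega-\sigma\omega_k)}{2\pi n},
\qquad
G(\omega)\eqdef\{f(\omega)-f(\omega_k)\}K(\omega),\qquad G(0)\eqdef0 .
\]

\begin{lem}\label{lem:G}
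The function $G$ is absolutely continuous on $[-\pi,\pi]$, and
\[
\int\bigl(|G|+n^{-1}|G'|\bigr)\le C\,(\omega_j^{-2d}+\omega_k^{-2d})\frac{\log(1+k)}{k}.
\]
\end{lem}

\begin{proof}
Write $x=|\omega|/\omega_1$. We bound the two factors of $G$ and then integrate.

\emph{The kernel.} For $1\le s\le n$, the geometric sum
$\sum_{t=s}^n\rme^{\rmi tu}$ has modulus at most
$n\wedge\{\pi/\operatorname{dist}(u,2\pi\mathbb Z)\}$. Since
$D_n'(u)=\rmi\sum_{s=1}^n\sum_{t=s}^n\rme^{\rmi tu}$, this bound holds for both
$D_n(u)$ and $n^{-1}D_n'(u)$. Also,
$\operatorname{dist}(u-v,2\pi\mathbb Z)\ge\bigl||u|-|v|\bigr|$ for
$u,v\in[-\pi,\pi]$. Hence, for either sign $\sigma$,
\begin{equation}\label{eq:K1}
|K(\omega)|+n^{-1}|K'(\omega)|\le Cn\,w(x),\qquad
w(x)\eqdef\frac1{(1+|x-j|)(1+|x-k|)}.
\end{equation}
Now $K(0)=0$, because $D_n(\omega_j)=0$. As $w$ increases on $[0,1]$,
integrating $K'$ from zero improves \eqref{eq:K1} to
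\begin{equation}\label{eq:K2}
|K(\omega)|\le Cn\,(1\wedge x)\,w(x).
\end{equation}

\emph{The spectral density.} By the definition of $\mathcal L(\mu)$, the
function $f$ is locally Lipschitz away from zero, and
$f(\omega)+|\omega f'(\omega)|\le3\mu|\omega|^{-2d}$ almost everywhere. It
follows that
\begin{equation}\label{eq:f}
|f(\omega)-f(\omega_k)|+\frac{1\wedge x}{n}|f'(\omega)|
\le C\omega_1^{-2d}\,(x^{-2d}+k^{-2d})\,\frac{1+|x-k|}{x+k}.
\end{equation}
For the first term, integrate $f'$ between $|\omega|$ and $\omega_k$ if
$k/2\le x\le2k$; otherwise $|x-k|\ge(x+k)/3$ and the bound on $f$ suffices. The
second term is at most $C\omega_1^{-2d}x^{-2d}/(1+x)$, and
$x+k\le2(1+x)(1+|x-k|)$.

\emph{The integral.} Insert \eqref{eq:K1}--\eqref{eq:f} into $G$ and
$G'=\{f-f(\omega_k)\}K'+f'K$. The factor $1+|x-k|$ cancels, leaving
\[
|G(\omega)|+n^{-1}|G'(\omega)|\le Cn\,\omega_1^{-2d}H(x),\qquad
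H(x)\eqdef\frac{x^{-2d}+k^{-2d}}{(x+k)(1+|x-j|)}.
\]
Put $M=j^{-2d}+k^{-2d}$, so that $x^{-2d}\le2M$ on $[j/2,2k]$. Since
$|2d|\le2\delta<1$,
\begin{align*}
\int_0^\infty H(x)\,\rmd x
&\le\frac2{jk}\int_0^{j/2}(x^{-2d}+k^{-2d})\,\rmd x
+\frac{3M}k\int_{j/2}^{2k}\frac{\rmd x}{1+|x-j|}
+2\int_{2k}^\infty\frac{x^{-2d}+k^{-2d}}{x^2}\,\rmd x\\
&\le CM\,\frac{\log(1+k)}k .
\end{align*}
As $n\,|\rmd\omega|=2\pi\,|\rmd x|$, this is the stated bound. Finally, $G$ is
locally Lipschitz away from zero, $G'$ is integrable, and
$G(\omega)=O(|\omega|^{1-2d})$ tends to zero at the origin. So $G$ is absolutely
continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
The two expectations in \eqref{eq:cov} equal
$\int f(\omega)K(\omega)\rme^{\rmi\ell n\omega}\rmd\omega$, with $\sigma=1$ and
$\sigma=-1$ respectively. By orthogonality,
$\int K(\omega)\rme^{\rmi\ell n\omega}\rmd\omega=\mathbf 1_{\{j=\sigma k,\,\ell=0\}}$.
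Each term on the left of \eqref{eq:cov} is therefore the modulus of
$\int G(\omega)\rme^{\rmi\ell n\omega}\rmd\omega$. Since $f$ is even,
$G(-\pi)=G(\pi)$, and an integration by parts gives
\[
(1+\ell)\left|\int G(\omega)\rme^{\rmi\ell n\omega}\,\rmd\omega\right|
\le\int\bigl(|G|+n^{-1}|G'|\bigr).
\]
Apply Lemma~\ref{lem:G} and
$\omega_j^{-2d}+\omega_k^{-2d}\le2\,\omega_j^{-d}\omega_k^{-d}(k/j)^{|d|}$.
\end{proof}

\section{Proof of Theorems \ref{thm:clt} and \ref{thm:mse}}\label{sec:proof-est}

From Section~\ref{sec:proof-cov} we use only the bound on $\int|G|$ for $j=k$ and
$\sigma=1$. Constants may now depend on $g$ and $f$. Put $h(z)\eqdef\log|z|^2$
for $z\in\mathbb R^{2g}$, and call a random vector \emph{standard} if its law is
$\mathcal N(0,\Id_{2g})$.

\begin{lem}\label{lem:gauss}
Let $U_1,\dots,U_m,W_1,\dots,W_m$ be jointly Gaussian standard vectors, with
$W_1,\dots,W_m$ independent, and let $\Delta\eqdef\sum_k\PE|U_k-W_k|^2$. For any
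real numbers $a_1,\dots,a_m$,
\[
\PE\Bigl(\sum_{k=1}^ma_k\{h(U_k)-h(W_k)\}\Bigr)^2
\le C\bigl(m^{3/4}\Delta^{1/4}+\Delta+\Delta^2\bigr)\max_ka_k^2 ,
\]
where $C$ depends only on $g$.
\end{lem}

\begin{proof}
For jointly Gaussian standard vectors $U,W$, the covariance of $h(U)$ and $h(W)$
is a function $\theta(A)$ of $A=\PE[UW^\top]$, and
\begin{equation}\label{eq:theta}
|\theta(A)|\le C\|A\|^2 .
\end{equation}
This is a special case of \citet[Lemma~1]{arcones}, and here is a direct proof.
If $\|A\|<1/2$, the covariance matrix of $(U,W)$ has its spectrum in $[1/2,3/2]$.
The density of $(U,W)$ at $z$ and its first two derivatives in $A$ are then
bounded by $C(1+|z|^4)\rme^{-|z|^2/3}$, so $\theta$ has bounded second
derivatives on this ball. Moreover $\theta(0)=0$, and $\theta$ is even because
$h$ is. Taylor's formula gives \eqref{eq:theta}. If $\|A\|\ge1/2$, use
$|\theta(A)|\le\Var h(W)$.

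Put $R_k=U_k-W_k$, $r_k=\PE|R_k|^2$ and $B_{jk}=\PE[R_jW_k^\top]$. The variables
$V_k=h(U_k)-h(W_k)$ are centered. For $j\ne k$, we have
$\PE[U_jW_k^\top]=B_{jk}$ and
\begin{align*}
|\PE[V_jV_k]|
&=\bigl|\theta\bigl(B_{jk}+B_{kj}^\top+\PE[R_jR_k^\top]\bigr)-\theta(B_{jk})-\theta(B_{kj})\bigr|\\
&\le C\bigl(\|B_{jk}\|^2+\|B_{kj}\|^2+r_jr_k\bigr).
\end{align*}
The coordinates of $W_1,\dots,W_m$ are orthonormal in $L^2$, so Bessel's
inequality gives $\sum_k\|B_{jk}\|^2\le r_j$. Thus
$\sum_{j\ne k}|\PE[V_jV_k]|\le C(\Delta+\Delta^2)$.

For the diagonal terms, the inequality $\log(1+u)\le4u^{1/4}$ yields
\[
|V_k|\le2\log\Bigl(1+\frac{|R_k|}{|U_k|\wedge|W_k|}\Bigr)
\le8\Bigl(\frac{|R_k|}{|U_k|\wedge|W_k|}\Bigr)^{1/4}.
\]
In dimension $2g\ge2$, $\PE|W_1|^{-1}$ is finite. By the Cauchy--Schwarz
inequality, $\PE V_k^2\le64\,(2\,\PE|R_k|\,\PE|W_1|^{-1})^{1/2}\le Cr_k^{1/4}$.
Finally, $\sum_kr_k^{1/4}\le m^{3/4}\Delta^{1/4}$ by concavity.
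\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:clt} and \ref{thm:mse}]
In both theorems $m/n\to0$. Take $n$ so large that $2\omega_m\le\pi$ and
$\fs\ge\fs(0)/2$ on $[0,2\omega_m]$. For $1\le k\le m$, put
\[
q_k\eqdef\frac f{f(\omega_k)},\qquad
F_k(\omega)\eqdef\frac{|D_n(\omega-\omega_k)|^2}{2\pi n},\qquad
\epsilon_k\eqdef\frac{\log(1+k)}k\le1 .
\]
Then
\begin{equation}\label{eq:fejer}
\int|q_k-1|F_k\le C\epsilon_k,\qquad\int q_kF_k\ge c .
\end{equation}
The first bound follows from Lemma~\ref{lem:G} with $j=k$ and $\sigma=1$. The
second holds because $q_k\ge c$ and $F_k\ge cn$ when $|\omega-\omega_k|\le\pi/n$.

\emph{Coupling.} Let $\{Y_t\}$ be independent $\mathcal N(0,2\pi)$ variables, so
that $Y$ has spectral density~$1$. Only the law of $X$ matters, so we may assume
that $X$ is obtained from $Y$ by the two-sided filter with transfer function
$\sqrt f$. For a sequence $\xi$, let $T_k(\xi)$ be the vector with the $2g$
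coordinates
\[
\frac1{\sqrt{\pi n}}\sum_{t=1}^n\xi_{t+\ell n}\cos(t\omega_k),\qquad
\frac1{\sqrt{\pi n}}\sum_{t=1}^n\xi_{t+\ell n}\sin(t\omega_k),\qquad0\le\ell<g .
\]
Put $Z_k=T_k(X)/\sqrt{f(\omega_k)}$ and $W_k=T_k(Y)$. Then
$|Z_k|^2=2g\bar I_{g,n}(\omega_k)/f(\omega_k)$. By the orthogonality of sines and
cosines, $W_1,\dots,W_m$ are independent and standard.

If $\xi$ is a real stationary process with spectral density $\phi$, then
$T_k(\xi)$ has covariance matrix $\int P_kP_k^*\phi$, where
\[
P_k(\omega)\eqdef T_k\bigl(\{\rme^{\rmi t\omega}\}_t\bigr),\qquad
|P_k(\omega)|^2=g\{F_k(\omega)+F_k(-\omega)\}.
\]
The vectors $W_k$, $Z_k$ and $Z_k-W_k$ correspond to $\phi=1$, $\phi=q_k$ and
$\phi=(\sqrt{q_k}-1)^2\le|q_k-1|$. Writing $\Sigma_k$ for the covariance matrix
of $Z_k$, we obtain from \eqref{eq:fejer}
\begin{equation}\label{eq:Z}
\PE|Z_k-W_k|^2\le C\epsilon_k,\qquad
\|\Sigma_k-\Id\|\le C\epsilon_k,\qquad
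\operatorname{tr}\Sigma_k\ge c .
\end{equation}

\emph{Standardization.} For a real vector $v\ne0$, the trigonometric polynomial
$v^\top P_k$ is not identically zero, so
$v^\top\Sigma_kv=\int|v^\top P_k|^2q_k>0$. We may thus define the standard vector
$U_k=\Sigma_k^{-1/2}Z_k$. It satisfies
\begin{equation}\label{eq:U}
\PE|U_k-W_k|^2\le C\epsilon_k,\qquad
\PE\{h(Z_k)-h(U_k)\}^2\le C\epsilon_k^2 .
\end{equation}
The first bound follows from \eqref{eq:Z}, since
$\PE|U_k-Z_k|^2=\|\Sigma_k^{1/2}-\Id\|^2\le\|\Sigma_k-\Id\|^2$. For the second,
write
\[
h(Z_k)-h(U_k)=\log\bigl(U_k^\top\Sigma_kU_k/|U_k|^2\bigr).
\]
If $\|\Sigma_k-\Id\|\le1/2$, this is at most $2\|\Sigma_k-\Id\|$ in absolute
value. Otherwise $\epsilon_k\ge c$, and a bound by a constant is enough. Let
$\lambda$ be the largest eigenvalue of $\Sigma_k$ and $v$ an associated unit
eigenvector. The logarithm lies between
$\log\lambda+\log\{(v^\top U_k)^2/|U_k|^2\}$ and $\log\lambda$. Here
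$c\le\lambda\le C$ by \eqref{eq:Z}, and the random term is square integrable,
with a law that depends only on $g$. This proves \eqref{eq:U}.

\emph{Conclusion.} We have $|b_k|\le\log m$ and, by Riemann sums,
$m^{-1}\sum_kb_k^2\to\int_0^1(1+\log u)^2\rmd u=1$. Hence
\[
\sum_ka_k=0,\qquad-2\sum_ka_k\log\omega_k=1,\qquad
m\sum_ka_k^2\to\frac14,\qquad\max_k|a_k|\le C\frac{\log m}m ,
\]
and in particular $\sum_k|a_k|\le C$. The two identities give
$\hat d_{m,g}-d=B_n+S_n+Q_n+Q_n'$, where
\begin{align*}
B_n&=\sum_ka_k\log\{\fs(\omega_k)/\fs(0)\},&
S_n&=\sum_ka_kh(W_k),\\
Q_n&=\sum_ka_k\{h(U_k)-h(W_k)\},&
Q_n'&=\sum_ka_k\{h(Z_k)-h(U_k)\}.
\end{align*}
Note that $\sum_k\epsilon_k\le C\log^2m$. Using \eqref{eq:U}, apply
Lemma~\ref{lem:gauss} to $Q_n$ and Minkowski's inequality to $Q_n'$ to get
\begin{equation}\label{eq:rem}
\PE Q_n=0,\qquad\PE Q_n^2=o(1/m),\qquad
\{\PE(Q_n')^2\}^{1/2}\le C\frac{\log^3m}m .
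\end{equation}
The variables $h(W_k)$ are independent and identically distributed, with variance
$\psi'(g)$. So $\PE S_n=0$ and $m\Var S_n\to\psi'(g)/4$. Since
$\max_ka_k^2/\sum_ka_k^2\to0$, Lindeberg's theorem shows that $\sqrt m\,S_n$
converges in law to $\mathcal N(0,\psi'(g)/4)$.

Under the assumptions of Theorem~\ref{thm:clt},
$\sqrt m\,|B_n|\le C\sqrt m\,(m/n)^\beta\to0$. Together with \eqref{eq:rem}, this
proves Theorem~\ref{thm:clt}.

For Theorem~\ref{thm:mse}, \eqref{eq:rem} gives the variance and shows that the
bias is $B_n+O(m^{-1}\log^3m)$. If the even function $\fs$ is twice
differentiable at zero, then
\[
B_n=\frac{\fs''(0)}{2\fs(0)}\sum_ka_k\omega_k^2+o(\omega_m^2),\qquad
\omega_m^{-2}\sum_ka_k\omega_k^2\to-\frac12\int_0^1(1+\log u)\,u^2\,\rmd u=-\frac19 ,
\]
which is the stated expansion.
\end{proof}

\end{document}
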